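\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\E}{\mathsf{E}}
\newcommand{\G}{\mathsf{G}}
\newcommand{\pre}{\mathsf{pre}}
\newcommand{\ph}{\mathsf{h}}
\newcommand{\ps}{\mathsf{s}}
\newcommand{\pu}{\mathsf{u}}
\newcommand{\pt}{\mathsf{t}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Di}{\Diamond}
\newcommand{\test}{{?}}
\newcommand{\ann}{{!}}
\newcommand{\seq}{\mathbin{;}}

\title{When action formulae represent action models exactly}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The action formulae of French, Hales and Tay represent any action model up to a
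given modal depth. We determine when this depth bound can be removed, for two
or more agents and without extending the language, comparing actions by their
outcomes up to bisimilarity. Fix a finite non-empty set $P$ of atoms and a class
of S5 Kripke models that leaves the other atoms unconstrained. Every S5 action
model over $P$ is represented exactly on this class if and only if the distance
from a state to the nearest state with a different $P$-valuation is, where
finite, uniformly bounded. So exact representation on all S5 models fails in
general. It does hold for S5 action models with mutually exclusive
preconditions. For arbitrary S5 action models and Kripke models we strengthen
the bounded-depth correspondence so that it also preserves common knowledge
among all agents. None of these improvements is possible under the K or K45
semantics of the language.
\end{abstract}

\section{Introduction}

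Action models~\cite{bms} are the usual way to specify an informative event in
dynamic epistemic logic. An action model lists the things that might be
happening and records which of them each agent can tell apart. It gives no
account of how the event could be put together from simpler ones. French, Hales
and Tay~\cite{fht} provide such an account with their \emph{action formulae},
which are built from tests by choice, sequential execution and learning. Their
correspondence theorem says that, in each of the settings K, K45 and S5, every
pointed action model is $n$-bisimilar to the translation of some action formula,
for any given $n$. This guarantees the right consequences up to modal depth $n$,
but many actions are performed for the sake of consequences of unbounded depth.

\begin{example}\label{ex:letter}
Ann opens a letter that tells her whether $p$, while Bob watches from across the
room. Afterwards it is common knowledge that Ann knows whether $p$. An
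$n$-bisimilar action need only make this fact mutually known to some finite
level. Is there one action formula that has exactly the effect of opening the
letter?
\end{example}

We show that the answer is no in K and K45, and yes in S5. More generally, for
S5 with at least two agents we prove the following.
\begin{itemize}
\item The action formula in the correspondence theorem can be chosen so that it
is correct to depth $n$ throughout the resulting model. It then also preserves
common knowledge among all agents (Theorem~\ref{thm:main} and
Corollary~\ref{cor:ck}).

\item The same formula is exact, in the sense that it gives bisimilar outcomes,
on every model in which the distance to a change in the relevant atoms is
everywhere either at most $n$ or infinite. It is exact on all S5 models if the
preconditions are mutually exclusive (Theorem~\ref{thm:main}).

\item On a class of models that leaves the remaining atoms unconstrained, such a
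bound on distances is also necessary for all action models over the relevant
atoms to be represented exactly (Theorem~\ref{thm:classes}).

\item On the models where at every state some agent is ignorant of one fixed
atom, every pointed S5 action model is exactly a test, followed by a preamble
that depends only on its number of points, followed by one public announcement.
For a fixed set of agents this formula has nearly linear size
(Theorem~\ref{thm:coin}).
\end{itemize}

The idea is to choose random bits, each hidden from one agent, and then announce
that the bits name an executable point of the action model. Action formulae
cannot change facts, so the bits have to be recorded in the shape of the Kripke
model, using extra states that the announcement later removes. Such records can
be read only near a change of valuation, which is where the bound on distances
comes from.

We fix notation in Section~\ref{sec:prelim} and recall the language in
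Sections~\ref{sec:syntax} and~\ref{sec:semantics}. We prove the correspondence
results in Section~\ref{sec:corr}, apply them to synthesis in
Section~\ref{sec:synth}, and discuss earlier work in Section~\ref{sec:related}.

\section{Technical Preliminaries}\label{sec:prelim}

We fix a countably infinite set of atoms and a finite set $A$ of at least two
agents. Modal formulae are built from atoms with $\neg$, $\land$ and $\Box_a$
for $a\in A$. We write $\Di\phi$ for $\bigvee_{a\in A}\Di_a\phi$, and $\Box$ for
its dual.

\begin{definition}[Models and execution]
A \emph{Kripke model} $M$ consists of a set of states, an accessibility relation
for each agent, and a valuation. An \emph{action model} $\E$ consists of a
finite set of points, an accessibility relation for each agent, and a modal
formula $\pre(e)$ for each point $e$. We write $M_w$, $\E_e$ and $\E_T$ when a
state, a point or a non-empty set of points is designated.

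A point $e$ is \emph{executable} at $w$ if $M_w\models\pre(e)$. The model
$M\otimes\E$ consists of the pairs $(w,e)$ with $e$ executable at $w$. Its
relations are defined coordinatewise, and $(w,e)$ has the valuation of $w$. The
\emph{outcomes} of $\E_T$ at $M_w$ are the models $(M\otimes\E)_{(w,e)}$ with
$e\in T$. The action model $\E_T\otimes\E'_{T'}$ is the coordinatewise product,
with $T\times T'$ designated and $\pre(e,e')=\langle\E_e\rangle\pre'(e')$.
\end{definition}

We write $\simeq$ for bisimilarity and $\simeq_n$ for $n$-bisimilarity, defined
by the usual clauses \textbf{atoms}, \textbf{forth} and \textbf{back}. For
action models, \textbf{atoms} asks for equivalent preconditions. An
\emph{$n$-type} is a class of $\simeq_n$. We use three standard
facts~\cite{bms}. Execution preserves bisimilarity. The models
$(M\otimes\E)\otimes\E'$ and $M\otimes(\E\otimes\E')$ are isomorphic. Every
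formula with action modalities is effectively equivalent to a modal formula in
the same atoms, so such formulae may serve as preconditions.

A \emph{bounded morphism} is a function whose graph is a bisimulation. It
restricts to a bounded morphism from the preimage of any submodel to that
submodel. We write $M|\phi$ for the submodel of the states satisfying $\phi$.

A model of either kind is \emph{S5} if all its relations are equivalence
relations, which we then write as $\sim_a$. Two states are \emph{neighbours} if
some agent relates them, and a \emph{walk} is a sequence of steps between
neighbours. Note that a step may stay where it is. \emph{Components} are taken
with respect to walks.

\begin{definition}[Comparing outcomes]
Two actions are \emph{equivalent on} $M$ if, at every state of $M$, each outcome
of either is bisimilar to an outcome of the other. Two pointed S5 models are
\emph{globally $n$-bisimilar} if they are $n$-bisimilar and the components of
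their designated states realise the same $n$-types.
\end{definition}

\begin{definition}[Radius]
Let $P$ be a finite non-empty set of atoms and let $M$ be an S5 Kripke model.
The \emph{colour} of a state is its valuation on $P$, which we identify with a
conjunction of literals. The \emph{radius} $\delta_P(w)$, or $\delta(w)$, is the
least length of a walk from $w$ to a state of another colour, and is $\infty$ if
there is no such walk. We call $M$ \emph{$(P,n)$-bounded} if every finite radius
in $M$ is at most $n$.
\end{definition}

For example, a model whose components have diameter at most $n$ is
$(P,n)$-bounded for every $P$.

\begin{lemma}\label{lem:radius}
The following hold in every S5 Kripke model.
\begin{enumerate}
\item If $v$ and $w$ are neighbours then $\delta(v)\le\delta(w)+1$. If
$1<\delta(w)<\infty$ then $w$ has a neighbour of the same colour with radius
$\delta(w)-1$.
\item The formula $\bigvee_{p\in P}(\Di^kp\land\Di^k\neg p)$ expresses
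$\delta\le k$.
\item If $\delta(w)>d$ then $w$ agrees with a one-state S5 model of the same
colour on all modal formulae over $P$ of depth at most $d$.
\item The radius of $w$, and the truth of $\Di_a(\delta\le k)$ at $w$, depend
only on which sequences of agents and colours occur along walks from $w$.
\end{enumerate}
\end{lemma}

These are immediate from the definitions. From now on we use $\delta\le k$ and
$\delta=k$ as formulae.

\section{Syntax}\label{sec:syntax}

\begin{definition}[Action formulae~\cite{fht}]
Formulae $\phi$ and action formulae $\alpha$ are given by
\begin{align*}
\phi&::=p\mid\neg\phi\mid(\phi\land\phi)\mid\Box_a\phi\mid[\alpha]\phi\\
\alpha&::=\test\phi\mid\alpha\sqcup\alpha\mid\alpha\seq\alpha\mid
L_B(\alpha,\alpha)
\end{align*}
where $p$ is an atom, $a\in A$ and $\emptyset\ne B\subseteq A$.
\end{definition}

The four operators on actions are test, choice, sequential execution and
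learning. We write $L_a$ for $L_{\{a\}}$, $\langle\alpha\rangle$ for the dual of
$[\alpha]$, and $\ann\phi$ for $L_A(\test\phi,\test\phi)$.

\section{Semantics}\label{sec:semantics}

Following~\cite{fht}, an action formula $\alpha$ denotes a multi-pointed action
model $\tau(\alpha)$. The outcomes of $\alpha$ are those of $\tau(\alpha)$, and
$[\alpha]\phi$ says that they all satisfy $\phi$. In every setting
$\tau(\alpha\sqcup\beta)$ is the disjoint union of $\tau(\alpha)$ and
$\tau(\beta)$, with the designated points of both, and
$\tau(\alpha\seq\beta)=\tau(\alpha)\otimes\tau(\beta)$. The model
$\tau(\test\phi)$ has a designated point $\mathsf{test}$ with precondition
$\phi$, and a point $\mathsf{skip}$ with precondition $\top$. The model
$\tau(L_B(\alpha,\beta))$ extends $\tau(\alpha\sqcup\beta)$, whose set of
designated points we call $T$. A \emph{proxy} for $t\in T$ is a new point
$\bar t$ with the precondition of $t$. The rest depends on the setting.

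\subsection{K and K45}

In a test, $\mathsf{skip}$ is the only successor of either point, for every
agent. Learning adds such a $\mathsf{skip}$ point and a root with precondition
$\top$, which becomes the only designated point. For $c\notin B$, the only
$c$-successor of the root is $\mathsf{skip}$. For $c\in B$, its $c$-successors
are the points of $T$ in the setting K, and proxies for these points in the
setting K45. In K45, the $c$-successors of $\bar t$ are all the proxies if
$c\in B$, and are the $c$-successors of $t$ otherwise.

\subsection{S5}

In a test, every agent relates the two points. Learning adds a proxy for each
$t\in T$. For $c\in B$ the proxies form one new $c$-class. For $c\notin B$ the
proxy $\bar t$ joins the $c$-class of $t$. The designated points are the proxies
of the designated points of $\tau(\alpha)$.\footnote{For $c\notin B$ and
distinct $t\sim_c u$ in $T$, the definition printed in~\cite{fht} omits the pair
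$(\bar t,\bar u)$, which transitivity requires. We include it. In the formulae
that we construct, distinct points of $T$ always lie in distinct components, so
the difference does not arise.}

Thus $\test\phi$ and $\ann\phi$ have an outcome at $M_w$ just when
$M_w\models\phi$. The outcome of $\test\phi$ is bisimilar to $M_w$. The outcome
of $\ann\phi$ is bisimilar to $(M|\phi)_w$, so $\ann\phi$ is a public
announcement.

\section{Correspondence}\label{sec:corr}

We first show that the depth bound has to stay in K and K45. The remaining
subsections concern S5.

\subsection{K and K45}

Let $a\ne b$ be agents. Let $M$ have one state for each valuation of two atoms
$p$ and $q$, with all relations universal. Let $\E$ be the S5 action model of
Example~\ref{ex:letter}, with two points that have preconditions $p$ and
$\neg p$ and are distinguished only by $a$. Every state of $M\otimes\E$
satisfies
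\[
\chi=(\Box_ap\lor\Box_a\neg p)\land\Di_a\top\land\Di_bp\land\Di_b\neg p.
\]

\begin{proposition}\label{prop:k}
In the settings K and K45, every outcome of an action formula at a state of $M$
has a reachable state where $\chi$ is false.
\end{proposition}

\begin{proof}
Call a path \emph{alternating} if its steps alternate between $a$ and $b$,
starting with either. We claim that for each $\alpha$ there is a $k$ such that
every alternating path of length at least $k$ from a designated point of
$\tau(\alpha)$ ends at a point whose $a$-successors and $b$-successors coincide.

For a test take $k=0$. For choice and sequential execution take the larger of
the bounds for the arguments. For $L_B(\alpha,\beta)$, consider an alternating
path of length at least two from the root. It may end at $\mathsf{skip}$. In
K45, if $a,b\in B$, it ends at a proxy, which has the required property.
Otherwise it ends where an alternating path from $T$, one step shorter, ends. So
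it suffices to add two to the bound for $\alpha\sqcup\beta$.

Suppose that $\chi$ holds at every reachable state of an outcome. Then there are
alternating paths of every length from its designated state. The relations of
$M$ are universal, so a long enough path ends at a state whose $a$-successors
and $b$-successors coincide. Such a state falsifies $\chi$.
\end{proof}

So no outcome of an action formula is bisimilar to an outcome of $\E$, or even
makes $\chi$ common belief. This one example refutes the K and K45 analogues of
Theorem~\ref{thm:coin}, of parts 2--4 of Theorem~\ref{thm:main}, and of
Corollary~\ref{cor:ck}.

\subsection{S5: hidden bits}

From now on all models are S5. Fix a finite non-empty set $P$ of atoms and an
integer $r\ge10$. For each agent $c$ let
\[
\theta_c=\Di_c(\delta\le r).
\]
The truth value of $\theta_c$ is constant on each $c$-class.

\begin{definition}[Hidden bits]
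Let $a_1,\dots,a_k$ be agents. The states of $M[a_1\dots a_k]$ are the pairs
$(w,\xi)$ with $w\in M$ and $\xi\in\{0,1\}^k$, and $(w,\xi)$ has the valuation
of $w$. We put $(w,\xi)\sim_c(v,\eta)$ if $w\sim_cv$ and, for every $i$ with
$\xi_i\ne\eta_i$, both $a_i=c$ and $M_w\models\theta_c$.
\end{definition}

So the $i$th bit is hidden from $a_i$ where $\theta_{a_i}$ holds, and is
otherwise visible to everyone. The projection to $M$ is a bounded morphism, so
no formula can read the bits in this model. We will produce it inside a larger
model, where the bits can be read from the lengths of attached tails.

We start with one bit. Let $a$ be an agent and choose an agent $b\ne a$. Let
$\mu(w)$ be the least length of a walk from $w$ to a state of another colour
whose first step is a $b$-step. Then $\delta(w)\le\mu(w)\le\delta(w)+1$. At
states of colour $\pi$, the formula $\Di_b\Di^{i-1}\neg\pi$ expresses
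$\mu\le i$. Let $\Sigma$ contain, for each colour $\pi$ and each $1\le i\le6$, a
formula saying that the colour is $\pi$ and $\mu=i$.

\begin{definition}[The action model $\G_a$]
The points of $\G_a$ lie on two \emph{sides} $j\in\{0,1\}$. Side $j$ has three
\emph{trunk} points $\ph_j,\ps_j,\pu_j$ and, for each $\sigma\in\Sigma$, a
\emph{tail} $\pt^{j\sigma}_1,\dots,\pt^{j\sigma}_{5-j}$. Each $\pt^{j\sigma}_i$
has precondition $\sigma$, the point $\ph_1$ has precondition $\theta_a$, and
the other points have precondition $\top$. The designated point is $\ph_0$. Let
$V_j=\{\ph_j,\ps_j\}\cup\{\pt_1^{j\sigma}\mid\sigma\in\Sigma\}$. The classes are
\[
\begin{array}{lll}
\text{for }a: & \{\ph_0,\ph_1\},\ \{\ps_j,\pu_j\}, &
  \{\pt_1,\pt_2\},\ \{\pt_3,\pt_4\},\ \{\pt_5\};\\
\text{for }b: & V_j,\ \{\pu_j\}, & \{\pt_2,\pt_3\},\ \{\pt_4,\pt_5\};\\
\text{for other agents:} & \{\ph_j,\ps_j,\pu_j\}, &
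  \{\pt_1,\pt_2\},\ \{\pt_3,\pt_4\},\ \{\pt_5\}.
\end{array}
\]
The last column applies within each tail, with $\pt_5$ omitted on side~$1$.
\end{definition}

We note that the $a$-class $\{\ph_0,\ph_1\}$ is the only class meeting both
sides.

\begin{lemma}\label{lem:define}
There is an action formula $\gamma_a$, with one designated point, that is
equivalent to $(\G_a)_{\ph_0}$ on every model.
\end{lemma}

\begin{proof}
Let $D=A\setminus\{b\}$ and $\Lambda_B\alpha=L_B(\alpha,\ann\bot)$. Define
\begin{align*}
\zeta_0^\sigma&=\Lambda_D\Lambda_b\Lambda_D\,\ann\sigma, &
\zeta_1^\sigma&=\Lambda_D\Lambda_b\,\ann\sigma,\\
\rho_j&=L_b\Bigl(\ann\top,\bigsqcup_{\sigma\in\Sigma}\zeta_j^\sigma\Bigr), &
\gamma_a&=L_a(\rho_0,\ \test\theta_a\seq\rho_1).
\end{align*}
Call two points \emph{twins} if every agent relates them. Up to bisimilarity,
outcomes are unchanged by deleting an undesignated point that has an
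unsatisfiable precondition, or is not connected to the designated point, or has
a precondition implying that of a remaining twin.

In $\tau(\ann\phi)$ the component of the designated point consists of twins with
precondition $\phi$. In $\zeta_j^\sigma$, the designated point of $\ann\sigma$
is the last point of the tail, and each $\Lambda$ adds the preceding point as a
proxy, down to $\pt_2^{j\sigma}$. In $\rho_j$, the designated point of
$\ann\top$ is $\pu_j$, its proxy is $\ps_j$, and the proxy of $\pt_2^{j\sigma}$
is $\pt_1^{j\sigma}$. Prefixing $\test\theta_a$ replaces each point $f$ of
$\tau(\rho_1)$ by two twins, with preconditions equivalent to $\pre(f)$ and to
$\theta_a\land\pre(f)$, and designates the second twin of $\ps_1$. Finally $L_a$
adds the proxies $\ph_0$ and $\ph_1$. Making the deletions above in
$\tau(\gamma_a)$ leaves $\G_a$.
\end{proof}

We apply the words side, trunk and tail to states of $M\otimes\G_a$ according to
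their second coordinate.

\begin{lemma}\label{lem:read}
For $j\in\{0,1\}$ and $k\ge1$ there is a modal formula $\nu_j^k$ that, for every
$M$, defines in $M\otimes\G_a$ the set of states on side $j$ of radius at most
$k$.
\end{lemma}

\begin{proof}
We first show that
\begin{equation}\label{eq:radii}
\delta(w,e)=\delta(w)\ \text{ for trunk points }e,\qquad
\delta(w,\pt_i^{j\sigma})=\mu(w)+i-1.
\end{equation}
Walks in $M\otimes\G_a$ project to $M$. Every class of a trunk point contains a
trunk point with precondition $\top$, so walks from $w$ also lift to walks from
any trunk state $(w,e)$. This gives the first equation. All states belonging to
one tail have the same colour, and their first coordinates have the same value
of $\mu$. A walk from $(w,\pt_i)$ can leave the tail only by a $b$-step from
some $(v,\pt_1)$, which takes at least $i-1$ steps to reach. From there it needs
at least $\mu(v)=\mu(w)$ steps to change colour. This bound is attained by
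walking to $(w,\pt_1)$ and continuing through states with point $\ps_j$. This
gives the second equation.

Next let
\[
\mathit{top}=\bigvee_{i=1}^5\bigl(\delta=i\land\Box^3(\delta\le i)\bigr).
\]
Consider a trunk state $(w,e)$ of radius at most $5$. Then $\mu(w)\le6$, so $w$
satisfies some $\sigma\in\Sigma$. On the same side $j$, the state
$(w,\pt_2^{j\sigma})$ is at most three steps away and has the larger radius
$\mu(w)+1$. Also, a tail state whose point is not the last of its tail has a
neighbour of larger radius. So $\mathit{top}$ can hold only at the last point of
a tail. It does hold at $(w,\pt_4^{1\sigma})$ if $\mu(w)\le2$, because three
steps do not leave the tail.

Now let
\[
\mathit{short}=(\delta=1)\land\Di_b\Di_a\Di_b\Di_a\mathit{top}.
\]
By~\eqref{eq:radii}, a state $(w,e)$ of radius $1$ has
$e\in V_0\cup V_1\cup\{\pu_0,\pu_1\}$ and $\mu(w)\le2$. If $e\in V_1$, then steps
by $b,a,b,a$ lead to $(w,\pt_4^{1\sigma})$, for the $\sigma$ true at $w$. From
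$V_0$, $\pu_0$ or $\pu_1$ such steps cannot reach the last point of any tail. So
$\mathit{short}$ defines the states of radius $1$ with point in $V_1$.

We define $\nu_j^k$ by induction on $k$. Let
\[
\nu_0^1=(\delta=1)\land\Di_b(\delta=1\land\neg\Di_a\mathit{short}),\qquad
\nu_1^1=(\delta=1)\land\neg\nu_0^1.
\]
Let $(w,e)$ have radius $1$. If it is on side $0$, then $\Di_b$ is witnessed by
$(w,\ps_0)$ when $e=\ph_0$, and by $(w,e)$ itself otherwise. If it is on side
$1$, then each of its $b$-neighbours of radius $1$ either satisfies
$\mathit{short}$, or has the form $(v,\pu_1)$, and then its $a$-neighbour
$(v,\ps_1)$ does. So both formulae are correct.

For the inductive step let
\[
\nu_j^{k+1}=(\delta\le k+1)\land\Bigl(\bigvee_{c\ne a}\Di_c\nu_j^k\ \lor\
\Di_b\bigl(\Di_a\nu_j^k\land\neg\Di_a\nu_{1-j}^k\bigr)\Bigr).
\]
An $a$-class that meets both sides consists of pairs of states $(v,\ph_0)$ and
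$(v,\ph_1)$ with equal radii. So $\Di_a\nu_j^k\land\neg\Di_a\nu_{1-j}^k$ holds
only on side $j$. Steps by agents other than $a$ preserve the side, so
$\nu_j^{k+1}$ holds only on side $j$.

Conversely, let $(w,e)$ be on side $j$ with radius at most $k+1$. It has a
$c$-neighbour $(v,f)$ of radius at most $k$, for some agent $c$. If $c\ne a$ the
first disjunct holds. If $c=a$ and $e\ne\ph_j$, then $(w,e)$ itself witnesses
the second disjunct. If $c=a$ and $e=\ph_j$, then $(w,\ps_j)$ witnesses it,
since its $a$-class lies on side $j$ and contains $(v,\ps_j)$, which has the
same radius as $(v,f)$.
\end{proof}

\begin{lemma}\label{lem:core}
There is a modal formula $\kappa_a$ such that, for every $M$, the model
$(M\otimes\G_a)|\kappa_a$ contains every state $(w,\ph_0)$, and the map sending
$(w,e)$ to $(w,j)$, where $j$ is the side of $e$, is a bounded morphism from
this model to $M[a]$.
\end{lemma}

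\begin{proof}
Let
\[
\mathit{hid}=\Di_a\nu_0^r\land\Di_a\nu_1^r,\qquad
\kappa_a=(\theta_a\to\mathit{hid})\land(\Di_b\theta_a\to\Di_b\mathit{hid}).
\]
By Lemma~\ref{lem:read}, $\mathit{hid}$ holds exactly at the states $(w,\ph_j)$
with $M_w\models\theta_a$. By Lemma~\ref{lem:radius}(4), $\theta_a$ holds at a
trunk state $(w,e)$ if and only if it holds at $w$. For a tail state $(w,e)$, it
holds at both $(w,e)$ and $w$, since their radii are at most $10\le r$.

So the first conjunct of $\kappa_a$ removes exactly the tail states and the
states $(w,\ps_j)$ and $(w,\pu_j)$ with $M_w\models\theta_a$. The second
conjunct is true when the point is in $V_j$: if a $b$-neighbour $(v,f)$
satisfies $\theta_a$, then the $b$-neighbour $(v,\ph_j)$ satisfies
$\mathit{hid}$. At $(w,\pu_j)$ it is true just when
$M_w\models\neg\Di_b\theta_a$. The states that remain are therefore
\begin{itemize}
\item all states with point $\ph_0$ or $\ph_1$;
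\item the states $(w,\ps_j)$ with $M_w\models\neg\theta_a$;
\item the states $(w,\pu_j)$ with $M_w\models\neg\Di_b\theta_a$.
\end{itemize}

\paragraph{atoms and forth} The map preserves valuations. Related states on
different sides have points $\ph_0$ and $\ph_1$, so the agent is $a$ and
$\theta_a$ holds.

\paragraph{back} Let $(w,e)$ be a remaining state on side $j$, and let
$v\sim_cw$. Suppose that $c=a$. If $\theta_a$ holds at $w$, then $e=\ph_j$, and
both $(v,\ph_0)$ and $(v,\ph_1)$ are available. If it fails, use $(v,\ph_0)$
when $e=\ph_0$, and $(v,\ps_j)$ otherwise. If $c=b$ and $e=\pu_j$, use
$(v,\pu_j)$. In every other case use $(v,\ph_j)$ if $\theta_a$ holds at $v$, and
$(v,\ps_j)$ if it does not.
\end{proof}

\begin{lemma}\label{lem:bits}
For agents $a_1,\dots,a_k$ there are formulae
$\kappa,\mathit{bit}_1,\dots,\mathit{bit}_k$ with the following property. Let
$M$ be any model and let $N=M\otimes\G_{a_1}\otimes\dots\otimes\G_{a_k}$. There
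is a bounded morphism $\Phi\colon N|\kappa\to M[a_1\dots a_k]$ that preserves
the $M$-coordinate, such that:
\begin{enumerate}
\item each state $(w,\ph_0,\dots,\ph_0)$ satisfies $\kappa$ and is mapped to
$(w,0\dots0)$;
\item if $\Phi(x)=(w,\xi)$, then $N_x$ and $M_w$ have the same radius and agree
on every $\theta_c$;
\item if $\Phi(x)=(w,\xi)$ and $\delta(w)\le r+1$, then
$N_x\models\mathit{bit}_i$ if and only if $\xi_i=1$.
\end{enumerate}
For fixed $A$, $P$ and $r$, each of these formulae has size $O(k)$.
\end{lemma}

\begin{proof}
Part 2 follows from the existence of $\Phi$ and Lemma~\ref{lem:radius}(4), since
walks from $x$ project to $M$, and walks from $w$ lift to walks from $x$ in
$N|\kappa$. We prove the rest by induction on $k$. For $k=0$ take $\kappa=\top$.

Given the formulae for $a_1,\dots,a_k$ and a further agent $a$, let
$N'=N\otimes\G_a$ and put
\[
\kappa'=\langle\ann\kappa_a\rangle\kappa,\qquad
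\mathit{bit}'_i=\langle\ann\kappa_a\rangle\mathit{bit}_i\ \ (i\le k),\qquad
\mathit{bit}'_{k+1}=\nu_1^{r+1},
\]
where $\nu_1^{r+1}$ is the formula of Lemma~\ref{lem:read} for $\G_a$. Let
$\Psi\colon N'|\kappa_a\to N[a]$ be the bounded morphism of
Lemma~\ref{lem:core}. If $\Psi(x')=(x,j)$, then
$N'_{x'}\models\langle\ann\kappa_a\rangle\phi$ if and only if $N_x\models\phi$,
for every $\phi$. Hence $N'|\kappa'$ is the preimage of the submodel of $N[a]$
on $(N|\kappa)\times\{0,1\}$. By part 2 for $N$, the map
$(x,j)\mapsto(\Phi(x),j)$ is a bounded morphism from that submodel to
$M[a_1\dots a_ka]$. Let $\Phi'$ be its composite with $\Psi$.

Part 1 follows from Lemma~\ref{lem:core}. Part 3 follows from the induction
hypothesis for the old bits. For the new bit it follows from
Lemma~\ref{lem:read} and part 2 for $N'$. Each step adds a bounded amount to the
size of each formula.
\end{proof}

\subsection{S5: representing action models}

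We now use hidden bits to execute an action model, except that an agent whose
whole class has large radius finds out which point occurred.

\begin{definition}
The model $M\otimes_r\E$ has the states and valuation of $M\otimes\E$. We put
$(w,f)\sim_c(v,g)$ if $w\sim_cv$ and either $f=g$, or both $f\sim_cg$ and
$M_w\models\theta_c$. We call $M$ \emph{suitable} for $\E$ if any two neighbours
that both have radius greater than $r$ satisfy the same preconditions of $\E$.
\end{definition}

\begin{proposition}\label{prop:normal}
Let $\E_e$ be a pointed action model with $m$ points. One can compute an action
formula $\alpha=\test\pre(e)\seq\gamma\seq\ann\psi$ with one designated point,
where $\gamma$ depends only on $A$, $P$, $r$ and $m$, such that the following
holds for every $M$ suitable for $\E$. The formula $\alpha$ has an outcome at
$M_w$ if and only if $M_w\models\pre(e)$, and this outcome is bisimilar to
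$(M\otimes_r\E)_{(w,e)}$.
\end{proposition}

\begin{proof}
Let $l=\max(1,\lceil\log_2m\rceil)$. For each agent $c$ choose a map $\chi_c$
from the points of $\E$ to $\Z_2^l$ such that $\chi_c(e)=0$, and
$\chi_c(f)=\chi_c(g)$ if and only if $f\sim_cg$. Let $a_1,\dots,a_k$ list each
agent $(|A|-1)l$ times. We regard $\xi\in\{0,1\}^k$ as a family of vectors
$\xi_{a,c}\in\Z_2^l$, one for each pair $a\ne c$, where $\xi_{a,c}$ consists of
bits hidden from $a$. Say that $\xi$ \emph{names} the point $f$ if
\begin{equation}\label{eq:names}
\sum_{a\ne c}\xi_{a,c}=\chi_c(f)\qquad\text{for every }c\in A.
\end{equation}

Take $N$, $\Phi$ and the formulae from Lemma~\ref{lem:bits}. Let
$\mathit{name}_f$ be the Boolean combination of the formulae $\mathit{bit}_i$
that expresses~\eqref{eq:names}. Put
$\gamma=\gamma_{a_1}\seq\cdots\seq\gamma_{a_k}$ and
\[
\psi=\kappa\land\Bigl(\delta\le r+1\ \to\
\bigvee_f\bigl(\mathit{name}_f\land\langle\ann\kappa\rangle\pre(f)\bigr)\Bigr).
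\]
Let $X$ be the submodel of $M[a_1\dots a_k]$ on the states $(w,\xi)$ such that
$\xi$ names a point executable at $w$. Let $X^+$ be the submodel that also
contains every $(w,\xi)$ with $\delta(w)>r+1$. If $\Phi(x)=(w,\xi)$, then
$\langle\ann\kappa\rangle\pre(f)$ holds at $x$ just when $f$ is executable at
$w$. So by Lemma~\ref{lem:bits}, $N|\psi$ is the preimage of $X^+$, and $\Phi$
restricts to a bounded morphism from $N|\psi$ to $X^+$.

We claim that $X$ is a union of components of $X^+$. Let $(w,\xi)\in X$ and
$(w,\xi)\sim_c(v,\eta)$, where $\delta(v)>r+1$. Every state in the $c$-class of
$v$ has radius greater than $r$. So $\theta_c$ fails there, which gives
$\eta=\xi$. By suitability, $(v,\eta)\in X$.

Now relate $(w,\xi)\in X$ to $(w,f)\in M\otimes_r\E$ whenever $\xi$ names $f$.
We show that this is a bisimulation. The clause \textbf{atoms} is immediate.

\paragraph{forth} Let $(w,\xi)\sim_c(v,\eta)$, where $\eta$ names a point $g$
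executable at $v$. Suppose that $\theta_c$ holds at $w$. The sum for $c$
in~\eqref{eq:names} involves no bit hidden from $c$, so $\chi_c(f)=\chi_c(g)$,
and $(v,g)$ is a matching state. If $\theta_c$ fails at $w$, then $\eta=\xi$,
the point $f$ is executable at $v$ by suitability, and $(v,f)$ is a matching
state.

\paragraph{back} Let $(w,f)\sim_c(v,g)$. If $f=g$ use $(v,\xi)$. Otherwise
$f\sim_cg$ and $\theta_c$ holds at $w$. Obtain $\eta$ from $\xi$ by adding
$\chi_{c'}(f)+\chi_{c'}(g)$ to $\xi_{c,c'}$, for every $c'\ne c$. Then $\eta$
names $g$. Only bits hidden from $c$ have changed, so $(w,\xi)\sim_c(v,\eta)$.

\medskip
If $\pre(e)$ fails at $w$ then $\alpha$ has no outcome. If it holds, then
$(w,0\dots0)\in X$, since the zero vector names $e$. By Lemmas~\ref{lem:define}
and~\ref{lem:bits}(1), $\alpha$ then has an outcome bisimilar to
$X^+_{(w,0\dots0)}$, and hence to $(M\otimes_r\E)_{(w,e)}$.
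\end{proof}

Our first exact correspondence follows at once.

\begin{theorem}\label{thm:coin}
Fix $A$ and an atom $q$. Let $\E_e$ be a pointed S5 action model with $m\ge2$
points and preconditions of total size $s$. There is an action formula
$\test\pre(e)\seq\gamma\seq\ann\psi$ of size $O(s+m\log^2m)$, with $\gamma$
depending only on $m$, that is equivalent to $\E_e$ on every S5 model in which
$\bigvee_{a\in A}(\Di_aq\land\Di_a\neg q)$ holds at all states.
\end{theorem}

\begin{proof}
Apply Proposition~\ref{prop:normal} with $P=\{q\}$ and $r=10$. In the models
concerned every radius is $1$. So they are suitable, and
$M\otimes_r\E=M\otimes\E$. We have $k=O(\log m)$, so $\gamma$, $\kappa$ and each
$\mathit{bit}_i$ have size $O(\log m)$. Each $\mathit{name}_f$ is a conjunction
of $O(\log m)$ parity conditions on $|A|-1$ bits, and so has size $O(\log^2m)$.
\end{proof}

The atom $q$ need have nothing to do with the action. It may describe a coin
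that nobody has seen. Any model can be supplied with such a coin by splitting
each state into two indistinguishable copies that differ only on $q$, and this
affects no formula that does not mention $q$.

For arbitrary models we need two more lemmas. Call $\E$ \emph{separated} if no
two distinct neighbouring points are executable in the same one-state model.
Every action model with mutually exclusive preconditions is separated.

\begin{lemma}\label{lem:compare}
Suppose that the preconditions of $\E$ are modal formulae over $P$ of depth at
most $d$, and that $r>n+d$. Then every $M$ is suitable for $\E$, and each state
of $M\otimes_r\E$ is globally $n$-bisimilar to the same state of $M\otimes\E$.
The two are bisimilar if $M$ is $(P,n)$-bounded or $\E$ is separated.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:radius}(3), states of the same colour and of radius greater
than $d$ have the same executable points. This gives suitability.

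We may assume that $M$ is connected. If its radii are infinite, then relating
all states that have the same first coordinate is a bisimulation between the two
models. So assume that all radii are finite. If $M$ is $(P,n)$-bounded, then
each $\theta_c$ holds everywhere and the two models coincide. They also coincide
if $\E$ is separated, because the points executable on a $c$-class where
$\theta_c$ fails are all executable in the same one-state model.

In general, for $k\le n$ let $Z_k$ relate $(w,f)$ in one model to $(w,g)$ in the
other if $f=g$ or $\delta(w)>d+k$. Take such a pair with $k>0$. If
$\delta(w)>d+k$, answer a step to a state over $v$ by moving to $v$ and keeping
the point unchanged. This is possible, and gives a pair in $Z_{k-1}$, because
$v$ has the colour of $w$ and $\delta(v)>d+k-1$. Otherwise $f=g$ and every
$\theta_c$ holds at $w$, so any step can be copied. Hence each state is
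$n$-bisimilar to itself in the other model.

It remains to show that the two models have the same components. Let
$(w,f)\sim_c(v,g)$ hold in $M\otimes\E$ but not in $M\otimes_r\E$. Then $w$ and
$v$ have radius greater than $r$. By Lemma~\ref{lem:radius}(1) there is a walk
from $w$ to a state $w'$ of radius $r$, through states of the same colour and of
radius at least $r$. Both $f$ and $g$ are executable along it. In
$M\otimes_r\E$ we can therefore walk from $(w,f)$ to $(w',f)$, take a $c$-step
to $(w',g)$, walk back to $(w,g)$, and step to $(v,g)$.
\end{proof}

The next lemma lets us make the translation $n$-bisimilar to $\E_e$ as an action
model without spoiling its outcomes. We write $\simeq_\infty$ for $\simeq$.

\begin{lemma}\label{lem:graft}
Let $N$ and $N^*$ be two Kripke models or two action models, let $a\in A$, and
let $k\in\mathbb{N}\cup\{\infty\}$. Let $X\subseteq N$, and let
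$\iota\colon X\to N^*$ satisfy $N_x\simeq_kN^*_{\iota(x)}$ for all $x\in X$.
Form $N'$ by adding a copy $\bar x$ of each $x\in X$, which joins the $c$-class
of $x$ for every $c\ne a$. Suppose that the copies are divided into new
$a$-classes, each of which is mapped onto an $a$-class of $N^*$ by
$\bar x\mapsto\iota(x)$. Then $N'_y\simeq_kN_y$ for all $y\in N$, and
$N'_{\bar x}\simeq_kN^*_{\iota(x)}$ for all $x\in X$.
\end{lemma}

\begin{proof}
For finite $k$ we prove both claims for $\simeq_j$ by induction on $j\le k$. The
case $j=0$ is immediate. Assume the claims for some $j<k$. Then $\bar x$ has the
$j$-type of $\iota(x)$, which is that of $x$. So every class of $N$ realises the
same $j$-types after its enlargement as before, which gives the first claim for
$j+1$. For $c\ne a$, it follows that the $c$-class of $\bar x$ realises the same
$j$-types as the $c$-class of $x$ in $N$, and hence as that of $\iota(x)$. The
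$a$-class of $\bar x$ realises the same $j$-types as its image. This gives the
second claim for $j+1$.

For $k=\infty$, relate each old state $y$ of $N'$ to every state of $N$ or $N^*$
bisimilar to $N_y$, and relate $\bar x$ to every such state bisimilar to $N_x$.
The same comparison of classes shows that this is a bisimulation.
\end{proof}

\begin{theorem}\label{thm:main}
Let $\E_e$ be a pointed S5 action model with preconditions over a finite
non-empty set $P$ of atoms, and let $n\in\mathbb{N}$. One can compute an action
formula $\alpha$ with one designated point such that:
\begin{enumerate}
\item $\tau(\alpha)\simeq_n\E_e$;
\item at every pointed S5 model satisfying $\pre(e)$, the outcomes of $\alpha$
and $\E_e$ are globally $n$-bisimilar;
\item $\alpha$ is equivalent to $\E_e$ on every $(P,n)$-bounded S5 model;
\item if $\E$ is separated, then $\alpha$ is equivalent to $\E_e$ on every S5
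model.
\end{enumerate}
\end{theorem}

Part 1 alone is the S5 correspondence result of~\cite{fht}. We do not rely on
that result.

\begin{proof}
Consider families $(\alpha_f)$ of action formulae indexed by the points of $\E$.
Call a family \emph{good} if each $\alpha_f$ has one designated point $t_f$,
whose precondition is equivalent to $\pre(f)$, and satisfies parts 2--4 for
$\E_f$. Proposition~\ref{prop:normal} and Lemma~\ref{lem:compare}, with $r$
large enough, give a good family. Every good family has
$\tau(\alpha_f)\simeq_0\E_f$ for all $f$.

To \emph{graft} a family for an agent $a$ is to replace every $\alpha_f$
simultaneously by
\[
\alpha'_f=L_a\Bigl(\alpha_f,\bigsqcup_{g\sim_af}\alpha_g\Bigr).
\]
We claim that grafting preserves goodness. The new designated point is a proxy
of $t_f$, so it has the right precondition. Given $M$, let $N$ be the disjoint
union of the models $M\otimes\tau(\alpha_g)$, one for each occurrence of a
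formula $\alpha_g$ in the display, including the first argument. Then
$M\otimes\tau(\alpha'_f)$ is the model $N'$ of Lemma~\ref{lem:graft}, where
$N^*=M\otimes\E$, the set $X$ consists of the states $(w,t_g)$, and
$\iota(w,t_g)=(w,g)$. The lemma with $k=\infty$ shows that parts 3 and 4 are
preserved.

With $k=n$ it shows that the new outcome is $n$-bisimilar to that of $\E_f$,
that old states keep their $n$-types, and that $\bar x$ has the $n$-type of $x$.
The component of $(w,\bar t_f)$ in $N'$ is made of components of $N$ that meet
$X$, together with their added copies, linked by new $a$-classes. One of them is
the component of $(w,t_f)$. By part 2, the component of any $x\in X$ in $N$
realises the same $n$-types as the component of $\iota(x)$. If
$\bar x\sim_a\bar y$ then $\iota(x)\sim_a\iota(y)$, so linked components realise
the same $n$-types. Hence part 2 is preserved.

Now suppose that a good family has $\tau(\alpha_f)\simeq_k\E_f$ for all $f$. Say
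that it is \emph{correct for} an agent $c$ if, for every $f$, the $c$-classes of
$t_f$ and $f$ realise the same $k$-types. Apply Lemma~\ref{lem:graft} to the
action models themselves, with $\iota(t_g)=g$. It shows that grafting for $a$
preserves $k$-bisimilarity, preserves correctness for each $c\ne a$, and makes
the family correct for $a$. After grafting once for each agent we therefore have
$\tau(\alpha_f)\simeq_{k+1}\E_f$ for all $f$. After $n$ such rounds, $\alpha_e$
is as required.
\end{proof}

Part 4 answers the question in Example~\ref{ex:letter}. Part 2 extends the
correspondence of~\cite{fht} to common knowledge, with no restriction on the
Kripke model. Let $C\phi$ say that $\phi$ is common knowledge among all agents,
that is, true throughout the current component.

\begin{corollary}\label{cor:ck}
For every S5 action model $\E_T$ and every formula $\phi$ of modal logic
extended with $C$, there is an action formula $\alpha$, not containing $C$, such
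that $[\E_T]\phi\leftrightarrow[\alpha]\phi$ is valid on S5 models.
\end{corollary}

\begin{proof}
Let $n$ bound the nesting of the operators $\Box_a$ in $\phi$. Globally
$n$-bisimilar models agree on $\phi$: an innermost subformula $C\psi$ has the
same constant value on both components, so it can be replaced by $\top$ or
$\bot$, and we repeat this until no $C$ remains. Take $\alpha$ to be the choice,
over $e\in T$, of the formulae given by Theorem~\ref{thm:main}.
\end{proof}

\subsection{S5: the classes with exact correspondence}

We now show that a bound on radii is necessary. The reason is that, far from any
change of colour, an action formula cannot wind around a long cycle.

Fix agents $a\ne b$ and a one-state model $O$. Let $\Gamma(\alpha)$ be the graph
on the points of $\tau(\alpha)$ executable in $O$, where two points are adjacent
if $a$ or $b$ relates them. A map from this graph to $\Z$ or $\Z_{12}$ is
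\emph{continuous} if its values at adjacent points differ by $-1$, $0$ or $1$.

\begin{lemma}\label{lem:lift}
Every continuous map $\lambda\colon\Gamma(\alpha)\to\Z_{12}$ lifts to a
continuous map $\Gamma(\alpha)\to\Z$.
\end{lemma}

\begin{proof}
Define the \emph{winding} of a closed walk to be the integer sum of the
increments $-1$, $0$, $1$ of $\lambda$ along it. A lift exists if and only if
all windings are zero. Every winding is a multiple of $12$, so closed walks of
length less than $12$ have winding zero. In particular $\lambda$ lifts on any
clique. We prove the lemma by induction on $\alpha$, together with the following
statement.
\begin{itemize}
\item[$(*)$] If designated points $t$ and $u$ lie in the same component of
$\Gamma(\alpha)$, then $t\sim_ag\sim_bu$ for some $g\in\Gamma(\alpha)$.
\end{itemize}
Both statements are immediate for tests and choice.

Consider $\alpha\seq\beta$. Every outcome at $O$ is bisimilar to $O$, so
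$\Gamma(\alpha\seq\beta)$ has the points $\Gamma(\alpha)\times\Gamma(\beta)$,
and $(*)$ holds coordinatewise. A step from $(e,e')$ to $(f,f')$ forms a
triangle with $(f,e')$. So without changing the winding of a closed walk we can
split each step into two steps that each change one coordinate. Consecutive
steps in different coordinates can be exchanged, as the two orders form a closed
walk of length four. We arrive at a closed walk in some
$\Gamma(\alpha)\times\{e'\}$ followed by one in some
$\{e\}\times\Gamma(\beta)$. Both have winding zero by the induction hypothesis.

Consider $L_B(\alpha,\beta)$. Its graph consists of
$\Gamma_0=\Gamma(\alpha\sqcup\beta)$ and the proxies of the designated points of
$\Gamma_0$. If $a,b\in B$, the proxies form a separate component in which both
agents relate all points, and both statements follow. If $a,b\notin B$, each
proxy lies in the $a$-class and the $b$-class of its original. Then $(*)$ is
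inherited. Replacing a proxy in a closed walk by its original alters the walk by
a closed walk of length four, so all windings are zero.

Suppose finally that $B$ contains exactly one of $a$ and $b$. That agent relates
all the proxies, which gives $(*)$. Lift $\lambda$ on the clique of proxies and
on each component of $\Gamma_0$. In each component that contains a designated
point, choose one such point $t$, and shift the lift by a multiple of $12$ so
that it is continuous between $t$ and $\bar t$. Any edge from this component to
a proxy joins some $f$ to some $\bar u$, where $u$ is designated and adjacent to
$f$. With $g$ given by $(*)$, this edge lies on the closed walk
$\bar t,t,g,u,f,\bar u,\bar t$. That walk has winding zero, and the lift is
continuous on its other edges, so the lift is continuous on this edge too.
\end{proof}

\begin{theorem}\label{thm:classes}
Let $P$ be a finite non-empty set of atoms. Let $\mathcal{C}$ be a class of S5
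Kripke models closed under changing the valuation of atoms outside $P$. The
following are equivalent.
\begin{enumerate}
\item For every S5 action model $\E_T$ with preconditions over $P$, some action
formula is equivalent to $\E_T$ on every model in $\mathcal{C}$.
\item For some $n$, every model in $\mathcal{C}$ is $(P,n)$-bounded.
\end{enumerate}
If they fail, then the first fails for a pointed action model with twelve points
and propositional preconditions in one atom.
\end{theorem}

\begin{proof}
The second condition implies the first by Theorem~\ref{thm:main}(3), taking a
choice over $T$. Suppose that the second fails. Considering shortest walks to
another colour, we find one literal $\ell$ over $P$ with the following property.
For arbitrarily large $k$, some $M\in\mathcal{C}$ has a walk $w_0,\dots,w_k$ of
distinct states such that $\delta_P(w_0)=k$, and $w_k$ is the only state of the
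walk satisfying $\ell$.

Let $\E$ have the points $\Z_{12}$. The classes of $a$ are the pairs
$\{2j,2j+1\}$, and the classes of every other agent are the pairs $\{2j-1,2j\}$.
The points of $Y=\{0,2,6\}$ have precondition $\top$, and the others have
precondition $\neg\ell$. Suppose that $\alpha$ is equivalent to $\E_0$ on every
model in $\mathcal{C}$.

Let $P'$ consist of $P$ and the atoms of $\alpha$. The preconditions of
$\tau(\alpha)$ are equivalent to modal formulae over $P'$, of depth at most some
$d$. Choose $M$ and a walk as above with $k>d$. By the closure of $\mathcal{C}$
we may assume that the atoms of $P'\setminus P$ are false everywhere, and that
for each $i\le k$ some atom outside $P'$ is true exactly at $w_i$. Then, in any
updates of $M$, a state over $w_i$ can be bisimilar only to states over $w_i$.
Let $O$ be the one-state model with the valuation of $w_0$. As
$\delta_{P'}(w_0)>d$, the points of $\tau(\alpha)$ executable at $w_0$ are
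exactly those of $\Gamma(\alpha)$.

We claim that for each $i<k$ the twelve states $(w_i,e)$ of $M\otimes\E$ are
pairwise non-bisimilar. We use downward induction on $i$. Let
$w_i\sim_cw_{i+1}$, and let $Y_c$ be the union of the $c$-classes that meet $Y$.
So $Y_c$ is $\{0,1,2,3,6,7\}$ or $\{11,0,1,2,5,6\}$. In both cases it consists
of an arc of four points and an arc of two, separated by gaps of two and four
points. Hence no reflection or non-trivial rotation of the cycle preserves it.

Suppose that $(w_i,e)\simeq(w_i,f)$. If $e\in Y_c$, then $(w_i,e)$ has a
$c$-neighbour $(w_{i+1},g)$ with $g\in Y$. It is bisimilar to some
$(w_{i+1},g')$ with $g'\sim_cf$. If $i+1=k$ then $g'\in Y$ because $g'$ is
executable at $w_k$. Otherwise $g'=g$ by the induction hypothesis. So
$f\in Y_c$, and by symmetry $e\in Y_c$ if and only if $f\in Y_c$.

Moreover, the $a$-classes $\{e,e'\}$ and $\{f,f'\}$ realise the same
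bisimilarity types over $w_i$. Since $(w_i,e)\simeq(w_i,f)$, this forces
$(w_i,e')\simeq(w_i,f')$. The same holds for the $b$-classes. Going round the
cycle from $e$ and from $f$, using $a$ and $b$ alternately, we find that a
rotation or reflection taking $e$ to $f$ preserves $Y_c$. So $e=f$, which proves
the claim.

By assumption $(w_0,t)\simeq(w_0,0)$ for some designated point $t$ of
$\tau(\alpha)$. Let $D$ be the component of $t$ in $\Gamma(\alpha)$. By
\textbf{forth} and the claim, for each $f\in D$ the state $(w_0,f)$ is bisimilar
to exactly one state $(w_0,\lambda(f))$ of $M\otimes\E$, and $\lambda$ is
continuous. By \textbf{back}, each $f\in D$ is adjacent to some $f'$ with
$\lambda(f')=\lambda(f)+1$. Extend $\lambda$ by $0$ outside $D$ and lift it
using Lemma~\ref{lem:lift}. The lift has no maximum on the finite set $D$, which
is a contradiction.
\end{proof}

\begin{corollary}
There is a pointed S5 action model such that no action formula is equivalent to
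it on all finite S5 models.
\end{corollary}

\begin{proof}
Finite chains whose links alternate between two agents, with an atom true only
at the last state, have unbounded finite radii.
\end{proof}

\section{Synthesis}\label{sec:synth}

The synthesis results of~\cite{fht} give, for each modal goal, one action
formula that achieves it wherever it is achievable. If a finite initial model is
given, then exact correspondence lets us prescribe the entire result. Recall
that $M'_{w'}$ is a \emph{refinement} of $M_w$ if some relation from $M'$ to $M$
contains $(w',w)$ and satisfies \textbf{atoms} and \textbf{forth}.

\begin{proposition}
Up to bisimilarity, the outcomes of action formulae at a finite S5 model $M_w$
are exactly its finite S5 refinements.
\end{proposition}

\begin{proof}
Every outcome is finite and S5, and the projection to $M$ shows that it is a
refinement. For the converse we use the construction of van Ditmarsch and
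French~\cite{df}. Let $M'_{w'}$ be a finite S5 refinement. Give $\E$ the points
and relations of $M'$, and let $\pre(x)$ define in $M$ the set of states that
$x$ refines. Such a formula exists because this set is closed under bisimilarity
and $M$ is finite. Then $(v,x)\mapsto x$ is a bounded morphism from
$M\otimes\E$ to $M'$, and $w'$ is executable at $w$. The model $M$ is
$(P,|M|)$-bounded for every $P$, so Theorem~\ref{thm:main}(3) applies to
$\E_{w'}$.
\end{proof}

So any bisimulation-invariant goal that holds in a finite S5 refinement of $M_w$
is achieved by an action formula, which may depend on $M_w$. This includes goals
with common knowledge for subgroups, and goals in the modal $\mu$-calculus.

\section{Related work}\label{sec:related}

Action models are due to Baltag, Moss and Solecki~\cite{bms}. The language
studied here, its three translations and the bounded-depth correspondence are
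due to French, Hales and Tay~\cite{fht}. The grafting step in
Theorem~\ref{thm:main} is a variant of their inductive construction. Van Eijck,
Ruan and Sadzik~\cite{ers} study the comparison of action models by their
outcomes, and show that it is coarser than bisimilarity of the action models
themselves.

The earlier exact representation results that we know of use other operators.
The learning operator goes back to van Ditmarsch~\cite{vd}. An extension of his
language with concurrency~\cite{dhk}, under a different semantics, is reported
in~\cite{fht} to describe all S5 action models. Ardeshir and
Ramezanian~\cite{ar} represent all finite K45 action models by recursive
learning programs, and all S5 action models without recursion. Their language
has operators for concurrent and mistaken learning, and its terms need not
denote S5 actions. Theorems~\ref{thm:coin} and~\ref{thm:main} use only the four
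operators of~\cite{fht}, and Theorem~\ref{thm:classes} identifies the classes of
models on which something more is needed.

Several ingredients of our proofs are familiar from elsewhere. Data seen by
everyone except one agent is the number-on-the-forehead arrangement of Chandra,
Furst and Lipton~\cite{cfl}, and~\eqref{eq:names} is additive secret sharing.
Obtaining an arbitrary S5 frame from a subframe of a product is in the spirit of
relativised products of modal logics~\cite{kz}. Winding numbers are a standard
tool for maps from graphs to cycles, and fresh atoms and long chains appear in
the expressivity arguments for arbitrary announcements~\cite{apal}.

We leave two questions open. We have not characterised the individual action
models that are represented exactly on all S5 models, for which being separated
is a sufficient condition. We also do not know whether Corollary~\ref{cor:ck}
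extends to common knowledge for proper subgroups of the agents.

\end{document}
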